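# Robust Duality for Non-convex Quadratic Programs beyond Spectral Norm Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a non-convex quadratic program with one quadratic constraint whose matrix is perturbed within a convex compact set $\mathcal V$ containing zero. For the spectral norm ball, the robust counterpart and the optimistic dual are known to have the same value under a Slater condition. We ask by what factor $\kappa(\mathcal V)$ a general set must be enlarged in the dual so that the dual value reaches the robust value, for all data that satisfy the Slater condition for the enlarged set. We give an exact formula for this factor. It equals one precisely when $\mathcal V$ has a greatest element in the semidefinite order. We compute it exactly for Schatten norm balls, and for interval uncertainty with positive diagonal widths and a bipartite pattern. We determine it up to absolute constants for diagonal uncertainty bounded in any absolute norm. For entrywise uncertainty in dimension $n$ with an integer budget $\Gamma\le n$, its order is $\sqrt{\Gamma\ln(en/\Gamma)}+\ln(en)$. We also prove an S-lemma, with the best constant, for a quadratic constraint perturbed by the square of an arbitrary norm.

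**Key words.** Robust optimization, optimistic dual, non-convex quadratic programming, S-lemma, budgeted uncertainty.

**AMS subject classification.** 90C20, 90C22, 90C26, 90C46

## 1 Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, and let

$$f(x)=x^TAx+a^Tx,\qquad g(x)=x^TBx+b^Tx+\beta,$$

where $A,B\in S^n$ may both be indefinite. Suppose that $B$ is subject to a perturbation from an *uncertainty set* $\mathcal V$, by which we mean a convex compact subset of $S^n$ containing $0$. The robust counterpart of minimizing $f$ subject to $g\le0$ is

$$\text{(RQP)}\qquad P(\mathcal V)=\inf_{x\in\mathbb R^n}\{f(x): g(x)+x^T\Delta x\le0\ \ \forall\Delta\in\mathcal V\}.$$

The optimistic dual, in the sense of Beck and Ben-Tal [5], is

$$\text{(ODQP)}\qquad D(\mathcal V)=\sup_{\lambda\ge0,\ \Delta\in\mathcal V}\ \inf_{x\in\mathbb R^n}\{f(x)+\lambda(g(x)+x^T\Delta x)\}.$$

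One always has $D(\mathcal V)\le P(\mathcal V)$. The *Slater condition for $\mathcal V$* requires a point $x_0$ with $g(x_0)+x_0^T\Delta x_0<0$ for all $\Delta\in\mathcal V$. Under this condition, Jeyakumar, Li and Lee [14, Corollary 5.1] proved that the two values agree when $\mathcal V$ is a spectral norm ball.

We ask how much of that result survives for other uncertainty sets. The gap can be infinite already for $n=2$ (Example 4.1), so we measure it by the size of the uncertainty, as in the matrix cube theorem [6]. Call $\kappa\ge1$ *admissible* if

$$P(\mathcal V)\le D(\kappa\mathcal V)\le P(\kappa\mathcal V)\tag{1.1}$$

for all data $(A,a,B,b,\beta)$ that satisfy the Slater condition for $\kappa\mathcal V$. The *enlargement factor* $\kappa(\mathcal V)$ is the least admissible number, or $+\infty$ if there is none. Only the perturbation is scaled in (1.1). The nominal data stay fixed.

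Earlier results are of two kinds. Exact results include optimality conditions under interval uncertainty [10, 13] and conditions for exactness of the semidefinite relaxation [1, 2]. Those in [1] are necessary and sufficient for two constraints. Approximate results compare optimal values, and allow at most one indefinite constraint [7, 12, 18]. With two indefinite constraints, no data-independent ratio of values exists [12]. In (RQP), all of the infinitely many constraints may be indefinite, and we know of no earlier study of (1.1).

Our aim is to determine $\kappa(\mathcal V)$. We express it exactly through rank-one decompositions whose vectors lie on a quadric. A converse of the result in [14] follows: robust strong duality holds for all Slater data if and only if $\mathcal V$ has a greatest element. The formula also gives the following values, where $\asymp$ means equality up to absolute constant factors.

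| Uncertainty set | $\kappa(\mathcal V)$ |
|---|---|
| Schatten $s$-norm ball | $n^{1/s}$ |
| Diagonal, bounded in an absolute norm | $\asymp 1+\ln m(\mathcal V)$, with $m(\mathcal V)$ defined in Section 5 |
| Diagonal, bounded in the Euclidean norm | at most $\sqrt3$, with limit $\sqrt3$ as $n\to\infty$ |
| Intervals with positive diagonal widths and a bipartite pattern | $1+\lambda_{\max}(W)$, with $W$ the normalized off-diagonal widths |
| Entrywise, with integer budget $1\le\Gamma\le n$ | $\asymp\sqrt{\Gamma\ln(en/\Gamma)}+\ln(en)$ |

The direct way to extend [14] is to enlarge $\mathcal V$ until it contains one matrix that dominates every original scenario. This can be far from optimal. It requires the factor $\sqrt n$ in the third row, and at least $n/\Gamma$ in the last.

Section 2 collects three lemmas. Section 3 proves the S-lemma with its best constant. Section 4 establishes the formula for $\kappa(\mathcal V)$, and Section 5 applies it to classes of uncertainty sets. Section 6 allows uncertainty in all the constraint data.

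## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}XY$ and $M[x]=x^TMx$. The symbol $\|\cdot\|$ denotes the Euclidean norm. For an uncertainty set $\mathcal V$, put

$$h(X)=\max_{\Delta\in\mathcal V}\langle\Delta,X\rangle,\qquad \varphi(x)=h(xx^T)\ge0 .$$

The constraint of (RQP) is then $g+\varphi\le0$.

A *decomposition* of $X\succeq0$ is a finite family $(x_i)$ with $X=\sum_ix_ix_i^T$. Its vectors lie in the range of $X$, and $h(X)\le\sum_i\varphi(x_i)$. If $X=\Theta\Theta^T$ and $\Theta$ has $r$ linearly independent columns, then every decomposition satisfies

$$x_i=\Theta y_i,\qquad \sum_iy_iy_i^T=I_r,\qquad\sum_i\|y_i\|^2=r.\tag{2.1}$$

A *rotation* of a pair $(y,z)$ is a pair

$$(u,w)=(y\cos\theta+z\sin\theta,\ z\cos\theta-y\sin\theta).$$

It satisfies $uu^T+ww^T=yy^T+zz^T$.

We use the following *penalty argument* twice. Let $\psi$ and $\pi\ge0$ be continuous on a compact set, with $\psi>0$ wherever $\pi=0$. Then $\psi+K\pi>0$ on that set for all large $K$.

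The first lemma is the basic step in the decomposition of Sturm and Zhang [20].

**Lemma 2.1.** *For every symmetric $M$, every pair has a rotation $(u,w)$ with $M[u]=M[w]$.*

*Proof.* The difference $M[u]-M[w]$ is continuous in $\theta$ and takes opposite values at $0$ and $\pi/2$. □

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs, and let $\gamma_p$ be the $L_p$ norm of a standard normal variable. A linear combination $\eta$ of the signs with $\mathbb E\eta^2=1$ satisfies

$$\mathbb P(\eta^2>t)\le2e^{-t/2},\qquad \mathbb E|\eta|^p\le\gamma_p^p\quad(p\ge2),\qquad \mathbb Ee^{\eta^2/4}\le\sqrt2 .\tag{2.2}$$

The first bound is Hoeffding's inequality. The second is the sharp Khintchine inequality [11], and the third follows from it by expanding the exponential. The next construction is due to Ben-Tal, Nemirovski and Roos [7].

**Lemma 2.2.** *Let $X\succeq0$ and $\langle Q,X\rangle=0$. There is a random vector $\xi=\sum_{l=1}^n\varepsilon_lz_l$ with $\mathbb E\xi\xi^T=X$ and $Q[\xi]=0$ for every choice of signs.*

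*Moreover, let $P_1,\dots,P_m\succeq0$ satisfy $\langle P_j,X\rangle\le\tau$, and let $1\le k\le m$. Then the sum $S_k$ of the $k$ largest numbers $P_j[\xi]$ satisfies*

$$\mathbb ES_k\le4k\tau\ln(em/k).\tag{2.3}$$

*Proof.* Take $z_l=X^{1/2}o_l$, where $(o_l)$ is an orthonormal eigenbasis of $X^{1/2}QX^{1/2}$. Then $\mathbb E\xi\xi^T=X$ and $Q[\xi]=\langle Q,X\rangle=0$.

For (2.3), we may assume $\tau>0$. Writing $P_j$ as a sum of rank-one matrices expresses $P_j[\xi]/\tau$ as a convex combination of $0$ and variables $\eta^2$ as in (2.2). Hence $\mathbb E\exp(P_j[\xi]/4\tau)\le\sqrt2$. By convexity,

$$\exp\Big(\frac{\mathbb ES_k}{4k\tau}\Big)\le\frac1k\sum_{j=1}^m\mathbb E\exp\Big(\frac{P_j[\xi]}{4\tau}\Big)\le\frac{\sqrt2\,m}{k}.\qquad\square$$

**Lemma 2.3.** *Let $1\le k\le m$ be integers and let $r=\max\{1,\lfloor\log_5(m/k)\rfloor\}$. There is an $m\times r$ matrix $\Theta$, with rows of norm at most one, such that for every $y$ at least $k$ coordinates of $\Theta y$ have modulus at least $\|y\|/2$. Also, $5r\ge\ln(2em/k)$.*

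*Proof.* If $r=1$, take $k$ rows equal to $1$. Otherwise take a $\frac12$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points, and use each point as a row $k$ times. Fill the remaining rows with zeros. The last assertion follows from $m/k<5^{r+1}$. □

## 3 A Robust S-Lemma

In this section $\varphi:\mathbb R^n\to[0,\infty)$ may be any continuous function with $\varphi(tx)=t^2\varphi(x)$ for all real $t$. Its *rotation constant* $C(\varphi)$ is the least $C\ge1$ such that

$$\varphi(u)+\varphi(w)\le C\,(\varphi(y)+\varphi(z))$$

whenever $(u,w)$ is a rotation of $(y,z)$. It is $+\infty$ if there is no such $C$. For a squared norm, the single angle $\pi/4$ gives the von Neumann–Jordan constant [15]. Other fixed angles are studied in [17].

**Theorem 3.1. (Robust S-lemma)** *For a real number $c\ge1$, the following are equivalent.*

(i) $c\ge C(\varphi)$.

(ii) *Whenever $f,g$ are polynomials of degree at most two and the system $f<0$, $g+\varphi<0$ has no solution, there are $\mu,\lambda\ge0$, not both zero, with $\mu f+\lambda(g+c\varphi)\ge0$ on $\mathbb R^n$.*

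*Proof.* [(i) ⇒ (ii)] Define $F,G\in S^{n+1}$ by $F[(x,1)]=f(x)$ and $G[(x,1)]=g(x)$, and put $\varphi(x,t)=\varphi(x)$. The system

$$F[z]<0,\qquad G[z]+\varphi(z)<0\tag{3.1}$$

has no solution, since a solution could be perturbed and scaled to have last coordinate $1$.

Consider the cone $\{(F[z],G[z]+c\varphi(z)):z\in\mathbb R^{n+1}\}\subseteq\mathbb R^2$, and suppose that its convex hull meets the open negative quadrant. By Carathéodory's theorem for cones, there are $y,z$ with

$$F[y]+F[z]<0,\qquad G[y]+G[z]+c(\varphi(y)+\varphi(z))<0 .$$

Lemma 2.1 gives a rotation $(u,w)$ with $F[u]=F[w]<0$. By (i),

$$G[u]+\varphi(u)+G[w]+\varphi(w)<0 .$$

So $u$ or $w$ solves (3.1), a contradiction. Separating the convex hull from the quadrant gives $(\mu,\lambda)$.

[(ii) ⇒ (i)] Suppose that $c<C(\varphi)$. Then some rotation $(u,w)$ of a pair $(y,z)$ and some $\epsilon>0$ satisfy

$$\varphi(u)+\varphi(w)-2\epsilon>c(\varphi(y)+\varphi(z)).$$

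The vectors $u,w$ are independent, because otherwise the two sums of values of $\varphi$ would be equal. Write $x=su+tw+v$ with $v\perp u,w$, and put

$$f(x)=\|v\|^2-st,\qquad g(x)=(\epsilon-\varphi(u))s^2+(\epsilon-\varphi(w))t^2+Kst .$$

On the compact set $\{\|x\|=1,\ f(x)\le0\}$ we have $st\ge0$, with equality only at multiples of $u$ or $w$. At those points $g+\varphi>0$. By the penalty argument, the system in (ii) has no solution when $K$ is large.

However, $f(y)+f(z)=0$ and $(g+c\varphi)(y)+(g+c\varphi)(z)<0$. Multipliers as in (ii) must therefore have $\lambda=0$. This is impossible because $f(u+w)=-1$. □

**Remark 3.1.** For the square of any norm, the triangle and Cauchy–Schwarz inequalities give $\varphi(u),\varphi(w)\le\varphi(y)+\varphi(z)$. So Theorem 3.1(ii) holds with $c=2$ for every norm, in every dimension.

For the $\ell_p$ norm with $n\ge2$, the best constant is $2^{|1-2/p|}$. The upper bound follows by Riesz–Thorin interpolation for mixed norms between $p=2$ and $p\in\{1,\infty\}$. The lower bound follows by comparing $(e_1,e_2)$ with its rotation through $\pi/4$.

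## 4 Robust Duality with an Enlarged Uncertainty Set

The certificate in Theorem 3.1 still contains $\varphi$, so its scenario may depend on $x$. The optimistic dual has to use one scenario for all $x$. The next theorem states exactly what enlargement this requires.

**Theorem 4.1. (Robust duality)** *Let $\mathcal V$ be an uncertainty set and let $\kappa\ge1$. The following are equivalent, and they hold if and only if $\kappa$ is admissible.*

(i) *For all data satisfying the Slater condition for $\kappa\mathcal V$, there are $\lambda\ge0$ and $\Delta\in\kappa\mathcal V$ with*
$$f(x)+\lambda(g(x)+\Delta[x])\ge P(\mathcal V)\quad\text{for all }x.$$

(ii) *$P(\mathcal V)\le D(\kappa\mathcal V)$ whenever $a=b=0$, $\beta=-1$ and (RQP) has a minimizer.*

(iii) *Whenever $X\succeq0$, $Q\in S^n$ and $\langle Q,X\rangle=0$, there is a decomposition $(x_i)$ of $X$ with*
$$Q[x_i]=0\ \text{ for all }i,\qquad\sum_i\varphi(x_i)\le\kappa h(X).$$

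*Consequently, with the conventions $0/0=1$ and $t/0=+\infty$ for $t>0$,*

$$\kappa(\mathcal V)=\sup_{X\succeq0,\ \langle Q,X\rangle=0}\ \frac{\min\{\sum_i\varphi(x_i):\ \sum_ix_ix_i^T=X,\ Q[x_i]=0\ \forall i\}}{h(X)}.\tag{4.1}$$

*Proof.* Statement (i) implies admissibility. Admissibility implies (ii), because $x_0=0$ is then a Slater point. Two implications remain.

[(ii) ⇒ (iii)] Fix $X$ and $Q$. Let $\mathcal K$ be the convex cone generated by the compact set

$$\{(xx^T,\varphi(x)):\|x\|=1,\ Q[x]=0\}\cup\{(0,1)\}.$$

The functional $(Y,s)\mapsto\operatorname{tr}Y+s$ is at least one on this set, so $\mathcal K$ is closed. Together with Lemma 2.2, this shows that the minimum in (4.1) exists. Statement (iii) says that $(X,\kappa h(X))\in\mathcal K$. Suppose that this fails. Then $X\ne0$.

Separation gives $H\in S^n$ and $\nu\ge0$ such that $H[x]+\nu\varphi(x)\ge0$ whenever $Q[x]=0$, while $\langle H,X\rangle+\nu\kappa h(X)<0$. Increase $\nu$ slightly, add a small positive multiple of $I$ to $H$, and divide by $\nu$. We obtain

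$$\langle H,X\rangle+\kappa h(X)<0,\tag{4.2}$$

and $H[x]+\varphi(x)>0$ for all unit vectors with $Q[x]=0$.

Replacing $H$ by $H-KQ$ leaves (4.2) unchanged. By the penalty argument, we may therefore assume that $H[x]+\varphi(x)>0$ for all unit vectors with $Q[x]\le0$. By compactness there are $\epsilon,\delta>0$ such that $A=Q-\epsilon I$ satisfies

$$A[x]\le0\ \Longrightarrow\ H[x]+\varphi(x)\ge\delta\|x\|^2 .$$

Note that $\langle A,X\rangle<0$.

Take this $A$, together with $B=H-A$, $a=b=0$ and $\beta=-1$. A robust feasible point with $A[x]\le0$ satisfies

$$\delta\|x\|^2\le H[x]+\varphi(x)\le1+A[x]\le1 .$$

These points form a compact set containing $0$. So (RQP) has a minimizer, and $P(\mathcal V)\ge-1$.

For $\lambda\ge0$ and $\Delta\in\kappa\mathcal V$, the inner infimum in the dual equals $-\lambda$ if $(1-\lambda)A+\lambda(H+\Delta)\succeq0$, and $-\infty$ otherwise. In the first case, pairing with $X$ gives

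$$(1-\lambda)\langle A,X\rangle+\lambda\big(\langle H,X\rangle+\kappa h(X)\big)\ge0 .$$

The left side is continuous in $\lambda$ and negative on $[0,1]$. Thus $\lambda\ge\lambda_0$ for some $\lambda_0>1$ independent of $\Delta$. Hence $D(\kappa\mathcal V)<-1$, contrary to (ii).

[(iii) ⇒ (i)] The Slater condition gives $P(\mathcal V)<+\infty$, and we may assume that $P(\mathcal V)>-\infty$. Let $F,G\in S^{n+1}$ be the homogenizations of $f-P(\mathcal V)$ and $g$. As in Section 3, system (3.1) has no solution. We claim that no $Z\succeq0$ in $S^{n+1}$, with leading $n\times n$ block $X$, satisfies

$$\langle F,Z\rangle<0,\qquad\langle G,Z\rangle+\kappa h(X)<0.\tag{4.3}$$

Suppose that $Z$ does, and let $e$ be the last coordinate vector. Taking a Schur complement gives

$$Z=TXT^T+\sigma ee^T,$$

where $\sigma\ge0$ and $Tx=(x,\ell^Tx)$ for some $\ell\in\mathbb R^n$. If $X=0$, then $e$ solves (3.1). So $X\neq0$.

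Apply (iii) with

$$Q=T^TFT-\frac{\langle T^TFT,X\rangle}{\operatorname{tr}X}\,I,$$

and discard any zero vectors from the decomposition. Put

$$\omega_i=\frac{\|x_i\|^2}{\operatorname{tr}X},\qquad y_i=Tx_i,\qquad z_i=\sqrt{\omega_i\sigma}\,e .$$

Then $Z=\sum_i(y_iy_i^T+z_iz_i^T)$. Since $Q[x_i]=0$, we have

$$F[y_i]+F[z_i]=\omega_i\langle F,Z\rangle<0\quad\text{for every }i.$$

By (4.3) and (iii), some $i$ also satisfies $G[y_i]+G[z_i]+\varphi(x_i)<0$.

Rotate this pair to $(u,w)$ with $F[u]=F[w]<0$. The first $n$ coordinates of $u$ and $w$ are $x_i\cos\theta$ and $-x_i\sin\theta$, so $\varphi(u)+\varphi(w)=\varphi(x_i)$. Hence $u$ or $w$ solves (3.1). This contradiction proves the claim.

Let $\mathcal M$ be the convex hull of $F$ and the matrices $G+(\Delta\oplus0)$ with $\Delta\in\kappa\mathcal V$. By the claim, $\max_{M\in\mathcal M}\langle M,Z\rangle\ge0$ for every $Z\succeq0$ of trace one. The minimax theorem gives $\mu\in[0,1]$ and $\Delta\in\kappa\mathcal V$ with

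$$\mu F+(1-\mu)\big(G+(\Delta\oplus0)\big)\succeq0 .$$

The Slater condition excludes $\mu=0$. Now take $\lambda=(1-\mu)/\mu$. □

The $2^n$ values of $\xi$ in Lemma 2.2, multiplied by $2^{-n/2}$, form a decomposition on the quadric $Q[x]=0$. Thus, for $\kappa\ge1$,

$$\kappa\text{ is admissible if }\ \mathbb E\varphi(\xi)\le\kappa h(X)\ \text{ for all }X,\xi\text{ as in Lemma 2.2.}\tag{4.4}$$

We next compare $\kappa(\mathcal V)$ with three simpler quantities, each of which may be infinite.

- $C(\mathcal V)$ is the rotation constant of $\varphi$.
- $R(\mathcal V)$ is the supremum in (4.1) restricted to $Q=0$.
- $L(\mathcal V)$ is the least $t\ge1$ such that some $\Delta^*\in t\mathcal V$ satisfies $\Delta^*\succeq\Delta$ for all $\Delta\in\mathcal V$.

**Theorem 4.2. (Bounds for the enlargement factor)** *Every uncertainty set satisfies*

$$\max\{C(\mathcal V),R(\mathcal V)\}\le\kappa(\mathcal V)\le\min\{C(\mathcal V)R(\mathcal V),\ L(\mathcal V)\}.$$

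*In particular, $R(\mathcal V)\le\kappa(\mathcal V)\le2R(\mathcal V)$ whenever $\sqrt\varphi$ is a norm.*

*Proof.* [**Lower bounds**] The bound by $R(\mathcal V)$ is immediate. Let $\kappa$ be admissible and let $(u,w)$ be a rotation of $(y,z)$. As in Section 3, we may assume that $u,w$ are independent. Take $X=uu^T+ww^T$, and choose $Q$ with $Q[su+tw]=st$. Then $\langle Q,X\rangle=0$, and a decomposition as in (iii) consists of multiples of $u$ and of $w$. Therefore

$$\varphi(u)+\varphi(w)=\sum_i\varphi(x_i)\le\kappa h(X)\le\kappa(\varphi(y)+\varphi(z)).$$

[**Upper bounds**] If $\Delta^*\in t\mathcal V$ dominates $\mathcal V$, then every decomposition satisfies $\sum_i\varphi(x_i)\le\langle\Delta^*,X\rangle\le th(X)$. This gives the bound by $L(\mathcal V)$.

Now assume that $C(\mathcal V)$ and $R(\mathcal V)$ are finite, and let $\langle Q,X\rangle=0$. Choose a decomposition with $\sum_i\varphi(x_i)\le R(\mathcal V)h(X)$, and put $q_i=Q[x_i]$. Keep the vectors with $q_i=0$. If others remain, let

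$$s=\sum_{q_i>0}q_i=\sum_{q_j<0}|q_j|.$$

Replace those other vectors by all the pairs

$$\big(\sqrt{|q_j|/s}\;x_i,\ \sqrt{q_i/s}\;x_j\big),\qquad q_i>0>q_j .$$

This changes neither $X$ nor the total value of $\varphi$. The two values of $Q$ on each pair sum to zero. By Lemma 2.1, each pair can be rotated onto the quadric $Q[x]=0$, and this multiplies the total by at most $C(\mathcal V)$. The last assertion follows from Remark 3.1. □

**Corollary 4.1. (Exact robust duality)** *The equality $P(\mathcal V)=D(\mathcal V)$ holds for all data satisfying the Slater condition for $\mathcal V$ if and only if some $\Delta^*\in\mathcal V$ satisfies $\Delta^*\succeq\Delta$ for all $\Delta\in\mathcal V$.*

*Proof.* Such a matrix gives $L(\mathcal V)=1$. Conversely, let $\kappa(\mathcal V)=1$, so that $C(\mathcal V)=R(\mathcal V)=1$. Rotation through $\pi/4$ and its inverse give

$$\varphi(y+z)+\varphi(y-z)=2\varphi(y)+2\varphi(z).$$

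By the argument of Jordan and von Neumann [15], a continuous solution of this equation is a quadratic form $M[\cdot]$. Clearly $M\succeq\Delta$ for all $\Delta\in\mathcal V$. Since $R(\mathcal V)=1$, we have $\operatorname{tr}M\le h(I)$. So some $\Delta^*\in\mathcal V$ has $\operatorname{tr}\Delta^*\ge\operatorname{tr}M$, which forces $\Delta^*=M$. □

**Example 4.1.** Let $\mathcal V=\{\operatorname{Diag}(\delta_1,\delta_2):\delta_i\ge0,\ \delta_1+\delta_2\le1\}$, and consider

$$\inf\{-x_1x_2:\ \max\{x_1^2,x_2^2\}-(x_1-x_2)^2\le1\}.$$

For $x_1\ge x_2>0$, the constraint gives $x_1x_2\le2x_1x_2-x_2^2\le1$, with equality at $(1,1)$. By symmetry, $P(\mathcal V)=-1$.

The quadratic part of the Lagrangian has trace $\lambda(\delta_1+\delta_2-2)$, and it is indefinite for $\lambda=0$. Hence $D(\kappa\mathcal V)=-\infty$ for $1\le\kappa<2$. For $\kappa=2$, the choice $\delta=(1,1)$, $\lambda=\frac12$ gives the dual value $-\frac12$. Since $L(\mathcal V)=2$, we have $\kappa(\mathcal V)=2$.

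## 5 Enlargement Factors for Classes of Uncertainty Sets

A linear change of variables shows that $\kappa(T^T\mathcal VT)=\kappa(\mathcal V)$ for invertible $T$. In particular, the radius of $\mathcal V$ plays no role.

### Schatten Norm and Scenario Uncertainty

**Corollary 5.1.** (a) *If $\mathcal V$ is the unit ball of the Schatten $s$-norm, $1\le s\le\infty$, then $\kappa(\mathcal V)=n^{1/s}$.*

(b) *If $\mathcal V=\operatorname{co}\{0,P_1,\dots,P_m\}$ with all $P_j\succeq0$, then $\kappa(\mathcal V)\le4\ln(em)$.*

*Proof.* (a) Here $\varphi(x)=\|x\|^2$, so every decomposition has total value $\operatorname{tr}X$. The function $h$ is the dual Schatten norm. Hölder's inequality gives $\operatorname{tr}X\le n^{1/s}h(X)$, with equality at $X=I$.

(b) Apply (2.3) with $k=1$ and $\tau=h(X)$, and then (4.4). □

For $B=0$, $b=0$ and $\beta=-1$, part (b) gives a logarithmic bound of the kind in [18].

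### Diagonal Uncertainty

The separable problems in [14] have independent intervals of uncertainty for their coefficients. In the quadratic case we now allow dependent coefficients, and the nominal data need not be separable.

Let $N$ be an *absolute* norm on $\mathbb R^n$, that is, one invariant under sign changes of the coordinates. Such a norm is monotone on $\mathbb R^n_+$. Let $N_*$ be its dual norm, and let

$$\mathcal V=\{\operatorname{Diag}(\delta):N_*(\delta)\le1\}.$$

Then $\varphi(x)=N(x_1^2,\dots,x_n^2)$ and $h(X)=N(\operatorname{diag}X)$. Define $m(\mathcal V)$ as the largest $m$ for which there are disjointly supported $d_1,\dots,d_m\in\mathbb R^n_+$ with

$$N(d_1)=\dots=N(d_m)=1,\qquad N(d_1+\dots+d_m)\le2.\tag{5.1}$$

For example, $m(\mathcal V)\le2$ for a box, and $m(\mathcal V)=n$ for the $\ell_1$ ball.

**Theorem 5.1.** *For every absolute norm $N$,*

$$\max\{1,\tfrac18\lfloor\log_5m(\mathcal V)\rfloor\}\le\kappa(\mathcal V)\le8\log_2(2m(\mathcal V)+2).$$

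*Proof.* [**Lower bound**] Take $d_j$ as in (5.1) with $m=m(\mathcal V)$, and take $\Theta$ from Lemma 2.3 with $k=1$. Define an injective linear map by

$$\tilde\Theta y=\sum_j(\Theta y)_j\sqrt{d_j},$$

where square roots are taken coordinatewise. For $X=\tilde\Theta\tilde\Theta^T$ we have $\operatorname{diag}X\le\sum_jd_j$, so $h(X)\le2$. Also $\varphi(\tilde\Theta y)\ge\|y\|^2/4$. Now (2.1) and (4.1) give $\kappa(\mathcal V)\ge r/8$.

[**An equivalent norm**] This step is a standard argument for Banach lattices [16, §1.f]. Put $M=m(\mathcal V)+1$ and $q=\log_2(2M)\ge2$. Any $M$ disjoint nonnegative vectors of norm at least $t$ have a sum of norm at least $2t$. By induction, any $M^k$ such vectors have a sum of norm at least $2^kt$.

Let $v_1,v_2,\dots$ be disjoint nonnegative vectors, in decreasing order of norm, whose sum has norm one. Then $N(v_j)\le2^{-k}$ for $j\ge M^k$, and so

$$\sum_jN(v_j)^q\le\sum_{k\ge0}M^{k+1}2^{-kq}=2^q .$$

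Write $d_S$ for the vector $d$ with its coordinates outside $S$ set to zero. Define

$$\tilde N(d)=\max\Big(\sum_jN(d_{S_j})^q\Big)^{1/q},$$

where the maximum is over all partitions $(S_j)$ of $\{1,\dots,n\}$. This is an absolute norm, and

$$N\le\tilde N\le2N,\qquad\tilde N(d)^q\ge\tilde N(d_S)^q+\tilde N(d_{S^c})^q .$$

[**Upper bound**] We use Pisier's factorization argument [19]. Let $X\ne0$ and $\xi$ be as in Lemma 2.2. Scale them so that $d=\operatorname{diag}X$ has $\tilde N(d)=1$. Then $h(X)\ge\frac12$.

Choose $\ell\ge0$ with $\tilde N_*(\ell)=1=\ell^Td$. Then $\mu(S)=\ell^Td_S$ is a probability measure on $\{1,\dots,n\}$, and

$$N(d_S)^q\le1-\tilde N(d_{S^c})^q\le1-(1-\mu(S))^q\le q\,\mu(S).$$

Let $S(t)=\{i:\xi_i^2>tX_{ii}\}$. We have $(\xi_i^2)_i=\int_0^\infty d_{S(t)}\,dt$, and (2.2) gives $\mathbb E\mu(S(t))\le2e^{-t/2}$. By the triangle and Jensen inequalities,

$$\mathbb E\varphi(\xi)\le\int_0^\infty(2qe^{-t/2})^{1/q}\,dt=2q(2q)^{1/q}\le4q\le8q\,h(X).$$

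The result follows from (4.4). □

For $\ell_p$ balls, the best dimension-free constant can be identified. The same constant is known from the maximization of a quadratic form over an $\ell_p$ ball [9], which corresponds to $B=0$, $a=b=0$ and $\beta=-1$.

**Corollary 5.2.** *If $N$ is the $\ell_{p/2}$ norm, $2\le p<\infty$, then $\kappa(\mathcal V)\le\gamma_p^2$, and $\kappa(\mathcal V)\to\gamma_p^2$ as $n\to\infty$.*

*Proof.* By (2.2),

$$\mathbb E\varphi(\xi)\le\Big(\sum_i\mathbb E|\xi_i|^p\Big)^{2/p}\le\gamma_p^2h(X),$$

so (4.4) gives the upper bound.

Fix $r$, let $\theta$ be uniform on the unit sphere of $\mathbb R^r$, and put $c_r=(\mathbb E|\theta_1|^p)^{2/p}$. Choose $n\times r$ matrices $\Theta$ with unit rows whose empirical distributions converge weakly to the law of $\theta$. By equicontinuity, $n^{-2/p}\varphi(\Theta y)\to c_r$ uniformly over unit vectors $y$. In particular, $\Theta$ is injective for large $n$.

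Since $h(\Theta\Theta^T)=n^{2/p}$, equations (2.1) and (4.1) give $\liminf_n\kappa(\mathcal V)\ge rc_r$. Finally, $\sqrt r\,\theta_1$ converges in law to a standard normal variable, so $\liminf_r rc_r\ge\gamma_p^2$. □

The Euclidean ball corresponds to $p=4$, where $\gamma_4^2=\sqrt3$. In contrast, $L(\mathcal V)=n^{1-2/p}$. Taking $p>2$ close to $2$ and $n$ large shows that Corollary 4.1 has no dimension-free approximate version: $\kappa(\mathcal V)$ can be arbitrarily close to one while $L(\mathcal V)$ is arbitrarily large.

### Interval Uncertainty

Let $\mathcal V=\{\Delta\in S^n:|\Delta_{ij}|\le\delta_{ij}\}$, where $\delta_{ij}=\delta_{ji}\ge0$ and $\delta_{ii}>0$. Define $W_{ii}=0$ and $W_{ij}=\delta_{ij}/\sqrt{\delta_{ii}\delta_{jj}}$ for $i\ne j$.

**Corollary 5.3.** *If the graph of nonzero entries of $W$ has a proper coloring with $\chi\ge2$ colors, then*

$$1+\frac{\lambda_{\max}(W)}{\chi-1}\le\kappa(\mathcal V)\le1+\lambda_{\max}(W).$$

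*In particular, $\kappa(\mathcal V)=1+\lambda_{\max}(W)$ for a bipartite pattern.*

*Proof.* After diagonal scaling, $\delta_{ii}=1$ and $\varphi(x)=\|x\|^2+\sum_{i,j}W_{ij}|x_ix_j|$. Put $\rho=\lambda_{\max}(W)$. The matrix $(1+\rho)I$ dominates $\mathcal V$ and belongs to $(1+\rho)\mathcal V$. This gives the upper bound.

Split a nonnegative unit eigenvector for $\rho$ into its parts $v_1,\dots,v_\chi$ on the color classes. Then

$$\rho=\sum_{k\ne l}v_k^TWv_l,\qquad\sum_{k\ne l}\|v_k\|\|v_l\|\le\chi-1 .$$

If $\rho>0$, two of these parts, normalized to unit vectors $y,z$, therefore satisfy $y^TWz\ge\rho/(\chi-1)$. We have $\varphi(y)=\varphi(z)=1$ and $\varphi((z\pm y)/\sqrt2)=1+y^TWz$. So $C(\mathcal V)\ge1+\rho/(\chi-1)$, and Theorem 4.2 applies. □

**Remark 5.1.** The condition on the diagonal matters. If $\delta_{ii}=0<\delta_{ij}$, then the pairs $(e_i,te_j)$ with $t\to0$ show that $C(\mathcal V)=\kappa(\mathcal V)=+\infty$.

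If all widths equal one, then $\varphi(x)=\|x\|_1^2$, and $R(\mathcal V)$ is the real form of the constant of Balan and Jiang [3]. By Theorem 4.2, $\kappa(\mathcal V)$ equals that constant up to a factor of two. The lower bound of Bandeira, Mixon and Steinerberger [4] gives $c\sqrt n\le\kappa(\mathcal V)\le n$ with an absolute constant $c>0$. We do not determine the order in this case.

### Budgeted Uncertainty

Following Bertsimas and Sim [8], let

$$\mathcal V_\Gamma=\Big\{\Delta\in S^n:\ |\Delta_{ij}|\le1,\ \ \sum_{i,j=1}^n|\Delta_{ij}|\le\Gamma\Big\}.$$

**Theorem 5.2.** *For integers $1\le\Gamma\le n$, put $\Psi=\sqrt{\Gamma\ln(en/\Gamma)}+\ln(en)$. Then*

$$\Psi/200\le\kappa(\mathcal V_\Gamma)\le5\Psi .$$

*Proof.* Here $h(X)$ is the sum of the $\Gamma$ largest among the $n^2$ numbers $|X_{ij}|$. Indeed, a maximizer over nonsymmetric perturbations can be symmetrized without loss. The same formula extends $h$ to a norm on all $n\times n$ matrices. Put $\Lambda=\ln(en/\Gamma)\ge1$.

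[**Upper bound**] Let $X$ and $\xi$ be as in Lemma 2.2. Let $J$ index the $\Gamma$ largest diagonal entries of $X$, and let $\omega=\sum_{i\in J}X_{ii}$. Then $\omega\le h(X)$, and $X_{ii}\le\omega/\Gamma$ for $i\notin J$.

Write $u=\xi_J$ and $v=\xi-u$, and let $S_k$ be the sum of the $k$ largest numbers $v_i^2$. Apply (2.3) with $P_i=e_ie_i^T$ for $i\notin J$ and $P_i=0$ otherwise. We obtain

$$\mathbb E\|u\|^2=\omega,\qquad\mathbb ES_\Gamma\le4\omega\Lambda,\qquad\Gamma\,\mathbb ES_1\le4\omega\ln(en).$$

Any $\Gamma$ entries of $uv^T$ lie in at most $\Gamma$ columns. So the Cauchy–Schwarz inequality gives

$$\varphi(\xi)\le h(uu^T)+2h(uv^T)+h(vv^T)\le\sqrt\Gamma\,\|u\|^2+2\sqrt{\Gamma S_\Gamma}\,\|u\|+\Gamma S_1 .$$

Taking expectations and using Cauchy–Schwarz again,

$$\mathbb E\varphi(\xi)\le\big(\sqrt\Gamma+4\sqrt{\Gamma\Lambda}+4\ln(en)\big)\omega\le5\Psi\,h(X).$$

Now apply (4.4).

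[**The logarithmic term**] Take $\Theta$ from Lemma 2.3 with $m=n$ and $k=\lfloor\sqrt\Gamma\rfloor$. Since $n/k\ge\sqrt n$, we have $r\ge\ln(en)/10$. The matrix $X=\Theta\Theta^T$ has $h(X)\le\Gamma$, while

$$\varphi(\Theta y)\ge k^2\|y\|^2/4\ge\Gamma\|y\|^2/16 .$$

By (2.1) and (4.1), $\kappa(\mathcal V_\Gamma)\ge r/16\ge\ln(en)/160$.

[**The square root term**] This step uses a nonzero $Q$ in (4.1). We may assume that $n\ge2$. Take $\Theta$ from Lemma 2.3 with $m=n-1$ and $k=\lceil\Gamma/2\rceil$. Since $2m/k\ge n/\Gamma$, we have $r\ge\Lambda/5$. Let

$$X=1\oplus\Gamma^{-1}\Theta\Theta^T .$$

Then $h(X)\le2$. The range of $X$ consists of the vectors $x=(t,\Gamma^{-1/2}\Theta y)$. Choose $Q$ with $Q[x]=t^2-\|y\|^2/r$ on this range, so that $\langle Q,X\rangle=0$.

If $Q[x]=0$, then $k$ entries in the first row of $xx^T$ give

$$\varphi(x)\ge\frac{k\,|t|\,\|y\|}{2\sqrt\Gamma}\ge\frac14\sqrt{\frac\Gamma r}\,\|y\|^2 .$$

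Every decomposition of $X$ has $\sum_i\|y_i\|^2=r$. Hence $\kappa(\mathcal V_\Gamma)\ge\sqrt{\Gamma r}/8\ge\sqrt{\Gamma\Lambda}/18$.

The two lower bounds together give $\Psi\le178\,\kappa(\mathcal V_\Gamma)$. □

## 6 Robust Duality when All Constraint Data Are Uncertain

The upper bounds remain valid when $b$ and $\beta$ are also uncertain. Let $\mathcal V$ now be an uncertainty set in $S^{n+1}$, and consider the constraints

$$g(x)+\Delta[(x,1)]\le0,\qquad\Delta\in\mathcal V.\tag{6.1}$$

**Theorem 6.1. (Uncertainty in all constraint data)** *Let $\kappa$ be given by (4.1) in dimension $n+1$, and suppose that it is finite. Assume that some $x_0$ satisfies $g(x_0)+\Delta[(x_0,1)]<0$ for all $\Delta\in\kappa\mathcal V$. Let $P$ be the infimum of $f$ subject to (6.1). Then there are $\lambda\ge0$ and $\Delta\in\kappa\mathcal V$ with*

$$f(x)+\lambda\big(g(x)+\Delta[(x,1)]\big)\ge P\quad\text{for all }x\in\mathbb R^n .$$

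*Proof.* We may assume that $P$ is finite. Let $F$ and $G$ be the homogenizations of $f-P$ and $g$. With $\varphi$ now defined on $\mathbb R^{n+1}$, system (3.1) again has no solution.

Suppose that $Z\succeq0$ satisfies $\langle F,Z\rangle<0$ and $\langle G,Z\rangle+\kappa h(Z)<0$. Apply Theorem 4.1(iii) to $Z$ with $Q=F-(\langle F,Z\rangle/\operatorname{tr}Z)I$. Every nonzero vector of the resulting decomposition has $F[z_i]<0$, and at least one has $G[z_i]+\varphi(z_i)<0$. That vector solves (3.1), a contradiction. The minimax argument at the end of the proof of Theorem 4.1 now gives $\lambda$ and $\Delta$. □
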